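\documentclass[12pt,a4paper]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\title{Settlement Delays and Positive Underwriting Levels in Insurance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\begin{document}
\maketitle

\begin{abstract}
\noindent
In Taflin's mean-variance model of an insurance group, underwriting levels cannot be negative, and they are chosen while earlier contracts are still running. We determine when this sign constraint has a cost. For independent contracts and any pattern of settlement and reporting lags, the unconstrained optimum is given by the independence polynomial of a graph. For a periodic group, the constraint is free at every horizon if the ratios of loading to variance satisfy Shearer's condition for the Lov\'asz local lemma on that graph. Otherwise it divides the optimal expected result by a factor exponential in the horizon. For one line of business with delay $d\geq2$, the critical loading $\kappa_c$ is explicit, and just above it the loss of growth rate is $\exp(-(A+o(1))(\kappa-\kappa_c)^{-1/2})$, with an explicit $A\in\,]0,\infty]$. For long delays, the growth factor per settlement period tends to the inverse of the expected loss ratio, while without the constraint it tends to infinity.\\

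\noindent{\bf Classifications JEL:} C61, G11, G22
\end{abstract}

\section{Introduction}

Consider an insurance group which writes contracts at successive dates, through one or several subsidiaries, and which learns the claims of a contract only after some time. In the basic model of Taflin (\cite[\S2.3]{T1}, \cite{T2}), the expected final result is maximized under a bound on its variance. Each underwriting level is a function of the claims known when it is chosen. Two features separate this from ordinary multiperiod portfolio selection: several generations of contracts are at risk together, and a level cannot be negative. If the contracts are profitable and independent, one might expect the second feature to be harmless. Our question is: \emph{for which safety loadings and which lags does the sign constraint lower the optimal result, and by how much?}

The answer has three parts. Firstly, join two contracts by an edge when each is written in ignorance of the claims of the other, and give each contract the weight loading/variance. If these weights, read as probabilities, satisfy Shearer's optimal condition for the Lov\'asz local lemma, then the constraint costs nothing. For a periodic group there is a strong converse: any violation lowers the exponential growth rate of the optimal result. Secondly, for one line of business with constant delay, we find how the loss sets in at the threshold. Without overlap of contracts it is quadratic in the excess loading. With overlap it has an essential singularity, whose constant we compute. Thirdly, for long delays the constraint removes asymptotically all of the growth rate, and what remains does not depend on the variance of the claims.

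The mechanism is as follows. A mean-variance optimizer steers its result towards a target. After a run of small claims it is close to the target, and the contracts still open may carry it beyond. It would then like to write negative amounts. Shearer's condition says exactly that no run, however long, leads beyond the target. Just above the threshold such runs exist, but they are very long.

The \emph{general model} is set up in \S\ref{S1} and the \emph{periodic model} in \S\ref{S2}. In \cite{T1} the group has one filtration. We also allow the subsidiaries to have different information, which gives a team problem in the sense of \cite{Ra}. The \emph{basic model} with constant delay is treated in \S\ref{S3}. Our hypotheses impose independence, and that a claim is disclosed to a given underwriter all at once. They impose no particular law. Constraints on ROE's and on intermediate solvency are not considered.

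The closest earlier work is \cite{T2}. Its Appendix A solves the problem without sign constraint for one filtration, by a recursion which also covers gradual disclosure. Its Appendix B gives equations and a first approximation for the multiplier of the sign constraint. When contracts do not overlap, the unconstrained problem is solved in \cite{LN,Sch} and the constrained one in \cite{CGLL,CLL} (see \cite{CS} for continuous time). Those constrained solutions use that wealth is the only controlled state, which fails with overlap. Unconstrained linear-quadratic problems with delay are solved by Riccati-type equations in \cite{ZLXF,NYZZ,LM}, and long-run rates under delayed information in a mean-reverting market are found in \cite{Do}. Shearer's condition is from \cite{Sh} (see \cite{SS}). For the graph of the basic model its threshold is known \cite{LSS,MT}, and is also the oscillation threshold of a delay difference equation \cite{EZ}. To our knowledge, the role of this condition in portfolio selection and the results on the cost of the constraint are new. Section \ref{Proofs} contains the proofs.

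\section{The model and main results}
\subsection{General model}\label{S1}

Contracts are numbered $1,2,\ldots$ in the order in which they are written, ties being broken arbitrarily. Intervals such as $[1,n]$ and $]t,n]$ consist of integers. One unit of contract $i$ has claims $X_i$, premium $1+\kappa_i$ and final result $u_i=1+\kappa_i-X_i$. With $V$ the variance, we assume:
\begin{itemize}
\item $h_1$) the $X_i$ are independent, $X_i\geq0$, $E(X_i)=1$ and $v_i=V(X_i)\in\,]0,\infty[$
\item $h_2$) the safety loadings satisfy $\kappa_i>0$
\item $h_3$) $P(X_i\leq\epsilon)>0$ for every $\epsilon>0$.
\end{itemize}
Hypothesis ($h_3$) is a normalization: subtract the certain part of the claims from the premium and change the unit.

For each $i$ a set $\Pi(i)\subset[1,i-1]$ is given, consisting of the contracts whose claims are known to the underwriter of $i$. We say that $i$ \emph{sees} $j$ if $j\in\Pi(i)$, and put $\mathcal F_i=\sigma(X_j:j\in\Pi(i))$. A \emph{portfolio} is a sequence of levels $\eta_i\in L^2(\mathcal F_i)$. For the horizon $n$, its final result is $U(\eta)=\sum_{i\leq n}\eta_iu_i$. The problem is to maximize $E(U(\eta))$ under the constraints, labelled as in \cite{T1},
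\begin{itemize}
\item $C_4$) $V(U(\eta))\leq\sigma^2$
\item $C_6$) $\eta_i\geq0$ for all $i$.
\end{itemize}
Let $\sigma S_n^+$ be its value, and $\sigma S_n$ the value when ($C_6$) is dropped. Put $W_n^+=1+(S_n^+)^2$ and $W_n=1+S_n^2$. If $E(U)>0$, then $\min_{a\geq0}E((1-aU)^2)=(1+E(U)^2/V(U))^{-1}$, and otherwise this minimum is $1$. This gives the usual reduction to a target problem,
\begin{equation}\label{target}
1/W_n^+=\inf_{\eta\geq0}E((1-U(\eta))^2),\qquad 1/W_n=\inf_{\eta}E((1-U(\eta))^2).
\end{equation}
Optimal portfolios are positive multiples of the minimizers.

Define a graph by joining $j<i$ when $i$ does not see $j$. Call a set \emph{stable} if it contains no edge, and let $N(I)$ consist of $I$ and its neighbours. The independence polynomial of a finite set $A$ is
\[
Z_A(y)=\sum_{I\subset A,\ I\text{ stable}}\ \prod_{i\in I}y_i ,
\]
the empty set contributing $1$. We put
\[
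p_i=\kappa_i/v_i,\qquad\lambda_i=\kappa_i^2/v_i,\qquad x_i=p_i(X_i-1)=\lambda_i-p_iu_i,
\]
and we let $y^t_j=x_j$ for $j\leq t$ and $y^t_j=\lambda_j$ for $j>t$.

\begin{theorem}\label{Th1}
Let $A=[1,n]$. Then $W_n=Z_A(\lambda)$. The second infimum in (\ref{target}) has the unique minimizer
\[
\hat\eta_i=\frac{p_iZ_{A\setminus N(i)}(y^i)}{Z_A(\lambda)},\quad i\in A,\qquad\text{and}\qquad 1-U(\hat\eta)=\frac{Z_A(x)}{Z_A(\lambda)}.
\]
Moreover $W_n^+=W_n$ if and only if $\hat\eta\geq0$.
\end{theorem}

The graph without edges gives $W_n=\prod(1+\lambda_i)$, as in \cite{LN}. The complete graph gives the Markowitz value $1+\sum\lambda_i$.

We say that \emph{Shearer's condition} holds on a set $A$ if $Z_B(-p)\geq0$ for every finite $B\subset A$.

\begin{theorem}\label{Th2}
(i) Shearer's condition holds on $[1,n]$ if and only if $U(\hat\eta)\leq1$ a.s. It implies $W_n^+=W_n$.

(ii) If the relation ``sees'' is transitive, as it is when the group has one filtration, then $W_n^+=W_n$ if and only if Shearer's condition holds on $\Pi(i)$ for every $i\leq n$.
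\end{theorem}

\begin{remark}
By \cite{Sh}, the condition holds on every graph of maximal degree $D\geq2$ when all $p_i\leq(D-1)^{D-1}/D^D$. So ($C_6$) can be ignored if each contract has at most $D$ neighbours and $\kappa_i\leq v_i/(eD)$ for all $i$.
\end{remark}

\subsection{Periodic model}\label{S2}

We add the hypothesis
\begin{itemize}
\item $h_4$) there are integers $\aleph,L\geq1$ such that $u_{i+\aleph}$ has the law of $u_i$, that $i+\aleph$ sees $j+\aleph$ if and only if $i$ sees $j$, and that $i$ sees every $j\leq i-L$.
\end{itemize}
It covers $\aleph$ subsidiaries, each writing one type of contract at each date, when subsidiary $a$ learns the claims of subsidiary $b$ with an arbitrary fixed lag $d_{ab}\geq1$.

\begin{theorem}\label{Th3}
Under ($h_1$)--($h_4$), the growth rates
\[
\gamma=\lim_{n\to\infty}n^{-1}\log W_n,\qquad\gamma^+=\lim_{n\to\infty}n^{-1}\log W_n^+
\]
exist. If Shearer's condition holds on the set of all contracts, then $W_n^+=W_n$ for every $n$. If it does not, then $\Delta=\gamma-\gamma^+$ is strictly positive.
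\end{theorem}

\subsection{Basic model}\label{S3}

Let one contract be written at each date, with loading $\kappa$ and claims distributed as $X$, of variance $v$. Let it be settled $d$ periods later, so that $\Pi(k)=[1,k-d]$. We drop the index of $p$ and $\lambda$, and define $\rho=\rho(\kappa)>1$ by
\begin{equation}\label{rho}
\rho^{d-1}(\rho-1)=\lambda .
\end{equation}

\begin{theorem}\label{Th4}
Fix $d\geq2$ and the law of $X$. Let $q=P(X=0)$ and
\[
\kappa_c=v\,\frac{(d-1)^{d-1}}{d^d}.
\]
(i) $\gamma=\log\rho$. If $\kappa\leq\kappa_c$, then $W_n^+=W_n$ for every $n$. If $\kappa>\kappa_c$, then $\Delta>0$.

(ii) With the right-hand side read as $-\infty$ when $q=0$,
\[
\lim_{\kappa\downarrow\kappa_c}\sqrt{\frac{\kappa}{\kappa_c}-1}\ \log\Delta
=-\pi\sqrt{\frac{d(d-1)}2}\ \log\frac{d^2\rho(\kappa_c)}{(d-1)^2q}.
\]
\end{theorem}

\begin{remark}
For $v=1$ the critical loading is $25\%$ if $d=2$, about $8.2\%$ if $d=5$ and about $3.9\%$ if $d=10$. The case $d=1$ is of a different nature. There the recursion of \cite{CGLL,CLL} reads
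\[
W_n^+/W_{n+1}^+=\min_{a\geq0}E\big((1-au)_+^2+W_n^+(1-au)_-^2\big).
\]
The right-hand side tends to the minimum of $E((1-au)^2)$ over $0\leq a\leq(1+\kappa)^{-1}$. Hence $e^\Delta=1+(\kappa-v)_+^2/(v(1+\kappa)^2)$.
\end{remark}

We have no closed formula for $\gamma^+$ when $d\geq2$ and $\kappa>\kappa_c$. Its behaviour for long delays can however be determined.

\begin{theorem}\label{Th5}
For all integers $d,\ell\geq1$,
\[
\frac{2\log(1+\kappa)-\log(1+v/\ell)}{d+\ell-1}\leq\gamma^+\leq\frac{2\log(1+\kappa)}{d}.
\]
As $d\to\infty$ with $\kappa$ and the law of $X$ fixed, $d\gamma^+\to2\log(1+\kappa)$, whereas $d\gamma\sim\log d$.
\end{theorem}

Thus, in the long run, $S_n^+$ grows per settlement period by at most the inverse $1+\kappa$ of the expected loss ratio, however small the variance of the claims.

\section{Proofs}\label{Proofs}

We write $\|\cdot\|$ for the $L^2$ norm, $W_A=Z_A(\lambda)$, and
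\[
G_t=1-\sum_{i\leq t}\eta_iu_i
\]
for the \emph{gap} of a portfolio. For $i\in A$,
\begin{equation}\label{del}
Z_A(y)=Z_{A\setminus\{i\}}(y)+y_iZ_{A\setminus N(i)}(y).
\end{equation}
The $x_j$ are independent and centred, and $Z_A$ is affine in each variable. Therefore, when the $j$-th argument of $Z_A$ is $x_j$, integrating out $X_j$ deletes $j$ from $A$. We also use that $W_A\leq W_{A\cup B}\leq W_AW_B$, and that $Z_{A\cup B}=Z_AZ_B$ for disjoint sets with no edge between them.

\begin{lemma}\label{L1}
For finite $A$, let $\eta^A_i=p_iZ_{A\setminus N(i)}(y^i)/W_A$ if $i\in A$, and $\eta_i^A=0$ otherwise. Then $\eta^A$ is a portfolio, with gap $G_t=Z_A(y^t)/W_A$, and
\begin{equation}\label{orth}
E\big(Z_A(x)u_i\mid X_j:\ j\in\Pi(i)\text{ or }j\notin A\big)=0,\qquad i\in A.
\end{equation}
Among portfolios vanishing outside $A$, $\eta^A$ minimizes $\|1-\sum_i\eta_iu_i\|^2$, and the minimum is $1/W_A$.
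\end{lemma}

\noindent Proof: A contract $j<i$ outside $N(i)$ is seen by $i$. So $\eta_i^A$ is $\mathcal F_i$-measurable, and it is square integrable by independence. By (\ref{del}), for $i\in A$,
\[
Z_A(y^{i-1})-Z_A(y^i)=(\lambda_i-x_i)Z_{A\setminus N(i)}(y^i)=W_A\eta^A_iu_i .
\]
Summation gives the gap. Since $E(u_i)=\kappa_i=-E(x_iu_i)$, integrating out $X_i$ in $Z_A(x)u_i$ gives $\kappa_i(Z_{A\setminus\{i\}}(x)-Z_{A\setminus N(i)}(x))$. Integrating out the remaining $X_j$, $j\in A\setminus\Pi(i)$, turns both polynomials into $Z_{A\cap\Pi(i)}(x)$. This proves (\ref{orth}). Hence the final gap $Z_A(x)/W_A$ is orthogonal to the result of every portfolio vanishing outside $A$, so $\eta^A$ is a minimizer. The monomials of $Z_A(x)$ are orthogonal and $E(x_i^2)=\lambda_i$. Thus $\|Z_A(x)\|^2=W_A$, which gives the minimum.\\

\noindent\textbf{Proof of Theorem \ref{Th1}}
The formulas follow from Lemma \ref{L1}. Conditioning on $X_1,\ldots,X_{n-1}$ gives $V(U(\eta))\geq v_n\|\eta_n\|^2$. Subtracting $\eta_nu_n$ and repeating, we get $\|\eta_i\|^2\leq CV(U(\eta))$ for all $i\leq n$, with $C$ independent of $\eta$. (This is the norm equivalence of \cite{T2} in our setting.) So $U$ is an isomorphism onto a closed subspace of $L^2$, and each infimum in (\ref{target}) is attained at exactly one point. They are therefore equal if and only if $\hat\eta\geq0$.\\

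\noindent\textbf{Proof of Theorem \ref{Th2}}
Taylor's formula at $-p$ reads
\[
Z_B(y)=\sum_{I\subset B,\ I\text{ stable}}Z_{B\setminus N(I)}(-p)\prod_{i\in I}(y_i+p_i).
\]
So Shearer's condition on a finite set $A$ gives $Z_B(y)\geq0$ for all $B\subset A$ and $y\geq-p$. Conversely, let $Z_A(x)\geq0$ a.s. Integrating out variables gives $Z_B(x)\geq0$ a.s.\ for $B\subset A$. By ($h_1$) and ($h_3$), $-p$ is in the support of $x$, so $Z_B(-p)\geq0$. Thus
\begin{equation}\label{equiv}
\text{Shearer's condition holds on }A\iff Z_A(x)\geq0\text{ a.s.}
\end{equation}
Since $y^i\geq-p$, (i) follows from Theorem \ref{Th1}.

In the transitive case, let $A_i$ be the set of contracts in $]i,n]$ which see $i$. There is no edge between $\Pi(i)$ and $A_i$, so $\hat\eta_i=p_iZ_{\Pi(i)}(x)W_{A_i}/W_n$. Now (\ref{equiv}) gives (ii).\\

\noindent\textbf{Proof of Theorem \ref{Th3}}
Let $n$ be a multiple of $\aleph$ and let $\eta\geq0$. Fix the values of $X_1,\ldots,X_n$. Then $G_n$ is a constant $g$, and $G_{n+m}=g-U'$, where $U'$ is the result of a non-negative portfolio in a copy of the model with horizon $m$. We have $E((g-U')^2)\geq g^2/W_m^+$, by scaling if $g>0$, and because $E(U')\geq0$ if $g\leq0$. Hence $W^+_{n+m}\leq W_n^+W_m^+$. Also $W_{n+m}\leq W_nW_m$. Both sequences are non-decreasing, so Fekete's lemma gives the limits. The statement under Shearer's condition follows from Theorem \ref{Th2}.

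Suppose now that $Z_B(-p)<0$ for a finite set $B$. Then $Z_B(x)$ has mean $1$ and is negative with positive probability, so
\[
b=\min(\|Z_B(x)_+\|,\|Z_B(x)_-\|)>0.
\]
After a shift we may assume $B\subset[L,m-L]$, where $m$ is a multiple of $\aleph$.

Fix $n$ and $\eta\geq0$. Let $\mathcal M_t$ be the space of results of all portfolios, of any sign, which vanish outside $]t,n]$. For square integrable $f=f(X_1,\ldots,X_t)$, let $\mathfrak q_t(f)$ be the squared distance from $f$ to $\mathcal M_t$. The numbers $J_t=\mathfrak q_t(G_t)$ are non-decreasing, with $J_0=1/W_n$ and $J_n=\|G_n\|^2$. We shall find $c>0$, independent of $n$, $\eta$ and $t$, such that
\begin{equation}\label{step}
J_{t'}\geq(1+c)J_t\quad\text{whenever }t\in m\mathbb N\text{ and }t'=t+m\leq n.
\end{equation}
This gives $\Delta\geq m^{-1}\log(1+c)$.

Fixing $X_1,\ldots,X_{t'}$ and applying Lemma \ref{L1} gives the first of the inequalities
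\begin{equation}\label{qb}
\mathfrak q_{t'}(f)\geq\|f\|^2/W_{]t',n]},\qquad J_t\leq\|G_t\|^2/W_{]t',n]}.
\end{equation}
The second holds because $G_t\eta^{]t',n]}$ is a portfolio, each contract after $t'$ seeing all of $[1,t]$.

\emph{The best unconstrained continuation from $t$.} Let $G_t=\sum_{I\subset[1,t]}f_I$ be the orthogonal decomposition of Hoeffding \cite{Ho}: $f_I$ depends only on $(X_j)_{j\in I}$, and integrating out any one of these variables gives $0$. Put
\[
A(I)=\{i\in\,]t,n]:I\subset\Pi(i)\}\supset[t+L,n].
\]
Let $\eta_i^*=\eta_i$ for $i\leq t$, and $\eta_i^*=\sum_If_I\eta_i^{A(I)}$ for $i>t$. This is a portfolio, with final gap
\[
G_n^*=\sum_If_IZ_{A(I)}(x)/W_{A(I)}.
\]
Each term is orthogonal to $\psi u_i$, for $i\in\,]t,n]$ and $\psi\in L^2(\mathcal F_i)$. If $i\in A(I)$ this follows from (\ref{orth}). Otherwise, integrate out $X_j$ for some $j\in I\setminus\Pi(i)$. So $G_n^*\perp\mathcal M_t$ and $\|G_n^*\|^2=J_t$. For $U'\in\mathcal M_{t'}$ we have $G_{t'}-U'-G_n^*\in\mathcal M_t$. Moreover $G_{t'}^*-G_n^*\in\mathcal M_{t'}$. Pythagoras' theorem therefore gives
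\begin{equation}\label{pyth}
J_{t'}=J_t+\mathfrak q_{t'}(G_{t'}-G_{t'}^*).
\end{equation}

\emph{This continuation violates the sign constraint at $t'$.} Let $B'=B+t$. It is contained in every $A(I)$ and has no edge to $[t',n]$. So the conditional expectation of $\eta^*_{t'}$, given the $X_j$ with $j\in[1,t]\cup B'$, is $Z_{B'}(x)H$, where
\[
H=p_{t'}W_{]t',n]\setminus N(t')}\sum_If_I/W_{A(I)}.
\]
By orthogonality of the $f_I$,
\[
\|H\|\geq p_{t'}(1+\max_i\lambda_i)^{-m-L}\|G_t\|.
\]
The same conditional expectation of $\eta_{t'}$ is non-negative. Also $Z_{B'}(x)$ has the law of $Z_B(x)$ and is independent of $H$. Hence
\[
\|\eta_{t'}-\eta_{t'}^*\|\geq\|(Z_{B'}(x)H)_-\|\geq b\|H\|.
\]
Taking the conditional variance given $X_1,\ldots,X_{t'-1}$, we obtain
\[
\|G_{t'}-G^*_{t'}\|^2\geq v_{t'}\|\eta_{t'}-\eta^*_{t'}\|^2\geq c\|G_t\|^2,
\]
with $c>0$ as required. With (\ref{qb}) and (\ref{pyth}) this gives (\ref{step}).\\

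From now on we are in the basic model, and all sequences vanish at indices $k\leq0$. For a portfolio $\eta$ and $k\geq1$, put
\[
Y_k=E(G_{k-1}\mid\mathcal F_k),\qquad z_k=\rho^kY_k,\qquad a_k=\rho^{k+d}\eta_k/p,
\]
\[
\Phi_k=\rho^kY_k^2+v\sum_{k-d<j<k}\rho^{j+d}\eta_j^2
=\rho^{-k}z_k^2+(\rho-1)\sum_{k-d<j<k}\rho^{-j-1}a_j^2 .
\]
The two expressions agree by (\ref{rho}), and $z_1=\Phi_1=\rho$.

\begin{lemma}\label{L2}
For every portfolio and $k\geq1$,
\begin{gather}
z_{k+1}=\rho z_k-(\rho-1)a_k+p(X_{k+1-d}-1)a_{k+1-d},\label{dyn}\\
E(\Phi_{k+1}\mid\mathcal F_k)=\Phi_k+(\rho-1)\rho^{-k}(a_k-z_k)^2,\label{sub}\\
\rho^kE(G_{k-1}^2\mid\mathcal F_k)\leq\Phi_k\leq\rho^{k+d}E(G_{k-1}^2\mid\mathcal F_k).\label{comp}
\end{gather}
Consequently $\gamma=\log\rho$ and $\Delta=\lim n^{-1}\log\inf_{\eta\geq0}E(\Phi_{n+1})$.
\end{lemma}

\noindent Proof: We have
\begin{equation}\label{GY}
G_{k-1}=Y_k+\sum_{k-d<j<k}\eta_j(X_j-1),
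\end{equation}
where the $\eta_j$ are $\mathcal F_k$-measurable and the $X_j$ are independent of $\mathcal F_k$. This gives (\ref{comp}). It also gives $Y_{k+1}=Y_k-\kappa\eta_k+\eta_{k+1-d}(X_{k+1-d}-1)$, which is (\ref{dyn}) because $\rho^{k+1}\kappa\eta_k=(\rho-1)a_k$. Next,
\begin{align*}
E(\Phi_{k+1}\mid\mathcal F_k)-\Phi_k&=\rho^{k+1}(Y_k-\kappa\eta_k)^2+v\rho^{k+d}\eta_k^2-\rho^kY_k^2\\
&=\rho^{-k-1}\big((\rho z_k-(\rho-1)a_k)^2+(\rho-1)a_k^2-\rho z_k^2\big),
\end{align*}
which is (\ref{sub}). So the minimum of $E(\Phi_{n+1})$ over all portfolios is $\rho$, attained by the rule $a_k=z_k$. The last statement follows from (\ref{comp}) and (\ref{target}).\\

For $d\geq2$, let
\[
r=\frac{d-1}{d},\qquad p_c=\frac{\kappa_c}{v}=\frac{r^{d-1}}d=\frac{r^d}{d-1},\qquad F(\zeta)=1-\zeta+p\zeta^d .
\]

\begin{lemma}\label{L3}
For $p>p_c$ close to $p_c$,
\[
F(\zeta)=(1-2s\zeta\cos\varphi+s^2\zeta^2)R(\zeta),
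\]
where $0<s<1$, $\varphi>0$, and $R$ has degree $d-2$, positive coefficients and $R(0)=1$. As $p\downarrow p_c$,
\[
s\to r,\qquad\varphi\sim\sqrt{\frac{2(p/p_c-1)}{d(d-1)}},\qquad(1-r\zeta)R(\zeta)\to1-\sum_{j=1}^{d-1}\frac{(r\zeta)^j}{d-1}.
\]
\end{lemma}

\noindent Proof: Let $R_c(\zeta)=\sum_{j=0}^{d-2}\frac{d-1-j}{d-1}(r\zeta)^j$. Multiplying out shows that $(1-r\zeta)R_c$ is the stated limit, and that $(1-r\zeta)^2R_c=F$ when $p=p_c$. For $p>p_c$ it follows that $F>0$ on $[0,\infty[$. So the double zero $1/r$ splits into a conjugate pair $s^{-1}e^{\pm i\varphi}$, and the remaining factor $R$ tends to $R_c$. Write $se^{i\varphi}=re^\omega$, with $\omega\to0$. Then $p=(re^\omega)^{d-1}(1-re^\omega)$, whence
\[
\log(p/p_c)=-\tfrac12d(d-1)\omega^2+O(\omega^3).
\]
The left-hand side is real and positive, so $\varphi=\mathrm{Im}\,\omega\sim|\omega|$, and the asymptotics follows.\\

For a polynomial $Q=\sum Q_i\zeta^i$ and a sequence $a$, we write $(Q*a)_j=\sum_iQ_ia_{j-i}$.\\

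\noindent\textbf{Proof of Theorem \ref{Th4}}
By Lemma \ref{L2} and Theorem \ref{Th3}, part (i) reduces to the known fact that Shearer's condition holds on this graph if and only if $p\leq p_c$ \cite[Proposition 7]{MT}. We recall the argument. The numbers $b_k=Z_{[1,k]}(y)$, here set equal to $1$ for $k\leq0$, satisfy $b_k=b_{k-1}+y_kb_{k-d}$. If all $y_j\geq-p_c$, induction gives
\[
b_k\geq(1-p_cr^{1-d})b_{k-1}=rb_{k-1}>0,
\]
and taking $y_j\in\{0,-p\}$ gives the condition. Conversely, let $y=-p$ and all $b_k\geq0$. No $b_k$ vanishes, since the first zero would be followed by a negative term. The ratios $\beta_k=b_k/b_{k-1}\in\,]0,1]$ satisfy $p=(1-\beta_k)\beta_{k-1}\cdots\beta_{k-d+1}$. With $\beta=\limsup\beta_k$ we get $p\leq(1-\beta)\beta^{d-1}\leq p_c$.

By Lemma \ref{L3}, part (ii) is equivalent to
\begin{equation}\label{goal}
\lim_{p\downarrow p_c}\varphi\log\Delta=\pi\log\big(qr^2/\rho(\kappa_c)\big).
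\end{equation}
Below, $p$ is close to $p_c$. The constants $C_1$ and $C$, the latter changing from line to line, depend only on $d$ and on the law of $X$.

\emph{Lower bound.} We may assume $q>0$. We use a multiplier which makes the coefficients of $F$ non-negative, an idea going back to Poincar\'e and Meissner (see \cite{Me}). Let $M=\lfloor\pi/\varphi\rfloor-1$ and
\[
Q(\zeta)=\sum_{j=0}^M(s\zeta)^j\sin((M+1-j)\varphi).
\]
The product $(1-2s\zeta\cos\varphi+s^2\zeta^2)Q(\zeta)$ equals
\[
\sin((M+1)\varphi)-s\zeta\sin((M+2)\varphi)+(s\zeta)^{M+2}\sin\varphi .
\]
Since $(M+1)\varphi\leq\pi<(M+2)\varphi<2\pi$, the polynomial $FQ$ has non-negative coefficients. The leading one, of degree $M+d$, is $ps^M\sin\varphi$.

Let $\eta\geq0$, $e_k=a_k-z_k$ and $K_k=E(\Phi_k)$. By (\ref{sub}), $K$ is non-decreasing. For $j\geq2$, (\ref{dyn}) reads
\[
(F*a)_j=pX_{j-d}a_{j-d}+e_j-\rho e_{j-1}.
\]
Let $k\geq1$. On the event $X_k=\cdots=X_{k+M}=0$, the first term on the right vanishes for $k+d\leq j\leq k+d+M$. Since $a\geq0$ and $|Q_i|\leq1$, on this event
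\[
ps^M\sin\varphi\ a_k\leq((FQ)*a)_{k+d+M}\leq(1+\rho)\sum_{j=k+d-1}^{k+d+M}|e_j| .
\]
The event has probability $q^{M+1}$ and is independent of $a_k$. Squaring, taking expectations and using (\ref{sub}), we obtain
\[
\rho^{-k}E(a_k^2)\leq C\Lambda(K_{k+d+M+1}-K_k),\qquad\Lambda=M^3\Big(\frac{\rho}{qs^2}\Big)^M .
\]
Therefore, for $k\geq d$,
\begin{align*}
K_{k-d+1}\leq K_k&\leq2\rho^{-k}E(e_k^2)+2\sum_{k-d<j\leq k}\rho^{-j}E(a_j^2)\\
&\leq C\Lambda(K_{k+d+M+1}-K_{k-d+1}).
\end{align*}
Thus $K_{l+M+2d}\geq(1+(C\Lambda)^{-1})K_l$ for all $l\geq1$ and all $\eta\geq0$. By Lemma \ref{L2},
\[
\Delta\geq(M+2d)^{-1}\log(1+(C\Lambda)^{-1}).
\]
As $\varphi M\to\pi$, this gives the lower bound in (\ref{goal}).

\emph{Upper bound: a stopping rule.} We follow the unconstrained rule while this is safe, then wait until all contracts are settled, and start again. Until further notice, $\eta,G,z,\Phi$ refer to the rule $a_k=z_k$, for which $E(\Phi_k)=\rho$. Put $w=R*z$, so that $w_0=0$ and $w_1=\rho$. By (\ref{dyn}) and Lemma \ref{L3},
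\begin{equation}\label{schr}
w_{k+1}-2sw_k\cos\varphi+s^2w_{k-1}=pX_{k+1-d}z_{k+1-d},\qquad k\geq1.
\end{equation}
Write
\[
(1-(1-2\epsilon)s\zeta)R(\zeta)=1-\sum_{j=1}^{d-1}\alpha_j\zeta^j.
\]
As $\epsilon\to0$ and $p\to p_c$, $\alpha_j$ tends to $r^j/(d-1)>p_c$. Fix any sufficiently small $\epsilon\in\,]0,1/4]$. For $p$ close enough to $p_c$ we then have $\varphi^2\leq\epsilon$ and $\alpha_j\geq p$ for $1\leq j<d$. Define the stopping time
\[
\tau=\inf\{k\geq1:sw_{k-1}>(1+\epsilon)w_k\}.
\]
We claim that for all integers $k$ with $1\leq k\leq\tau$,
\begin{equation}\label{safe}
z_k>0,\qquad z_k\geq p\sum_{j=1}^{d-1}z_{k-j},\qquad z_k\leq w_k\leq Cz_k .
\end{equation}
The third statement follows from the first two, which are clear for $k=1$. Suppose they hold up to $k<\tau$. Then (\ref{schr}) gives
\[
w_{k+1}\geq(2\cos\varphi-1-\epsilon)sw_k\geq(1-2\epsilon)sw_k.
\]
This means $z_{k+1}\geq\sum_j\alpha_jz_{k+1-j}$, and proves the claim.

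If $\tau<\infty$, then (\ref{GY}), $\eta_j=p\rho^{-j-d}z_j$ and (\ref{safe}) give
\begin{equation}\label{pos}
G_{\tau-1}\geq Y_\tau-\sum_{\tau-d<j<\tau}\eta_j\geq\rho^{-\tau}\Big(z_\tau-p\sum_{\tau-d<j<\tau}z_j\Big)\geq0 .
\end{equation}
So stopping at $\tau$ leaves a non-negative gap, whatever the open claims are.

\emph{Upper bound: stopping is rare.} Equation (\ref{schr}) is a discrete Schr\"odinger equation with non-negative potential. The following argument adapts the one for Lifshitz tails in one dimension \cite{Li}. For $k\leq\tau$ let $\theta_k=sw_{k-1}/w_k$, so that $\theta_1=0$. For $k<\tau$, (\ref{schr}) becomes
\begin{equation}\label{ric}
\theta_k+1/\theta_{k+1}=2\cos\varphi+\chi_k,\qquad\chi_k=\frac{pX_{k+1-d}z_{k+1-d}}{sw_k}\geq0.
\end{equation}
Let $h=\lceil1/\epsilon\rceil$ and $m=\lfloor\pi/\varphi\rfloor-2h$, which exceeds $d$ for $p$ close to $p_c$. The numbers $\vartheta_j=\sin((j+1)\varphi)/\sin(j\varphi)$, $h\leq j\leq h+m$, satisfy $\vartheta_{j+1}=2\cos\varphi-1/\vartheta_j$. Since $(\sin y)/y$ decreases on $]0,\pi[$,
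\[
\vartheta_h\leq1+\frac1h\leq1+\epsilon,\qquad\vartheta_j\geq\frac{\pi-(j+1)\varphi}{\pi-j\varphi}\geq1-\epsilon .
\]
On the event $\tau=t$ we have $\theta_t>\vartheta_h$. Running (\ref{ric}) backwards gives $\theta_{t-i}\geq\vartheta_{h+i}$ for $0\leq i\leq\min(m,t-1)$. As $\theta_1=0$, it follows that $t-m\geq2$ and
\begin{equation}\label{win}
\theta_k\geq1-\epsilon,\qquad t-m\leq k\leq t.
\end{equation}
For $t-m\leq k<t$ we also have $\theta_k\leq1+\epsilon$, so (\ref{ric}) gives $\chi_k\leq4\epsilon$. For $t-m\leq j\leq t-d$, (\ref{win}) and (\ref{safe}) give $w_{j+d-1}\leq Cw_j\leq Cz_j$. Hence
\begin{equation}\label{run}
X_j\leq C_1\epsilon,\qquad t-m\leq j\leq t-d.
\end{equation}
Again by (\ref{safe}) and (\ref{win}), on $\tau=t$,
\[
\Phi_t\leq C\rho^{-t}w_t^2\leq C\rho^{-t}\Big(\frac{s}{1-\epsilon}\Big)^{2m}z_{t-m}^2\leq C\Big(\frac{s^2}{\rho(1-\epsilon)^2}\Big)^m\Phi_{t-m}.
\]
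The event (\ref{run}) is independent of $\Phi_{t-m}$. With $q_\epsilon=P(X\leq C_1\epsilon)$, and using (\ref{comp}), we conclude that for every $t$
\begin{equation}\label{rare}
\rho^tE(G_{t-1}^21_{\tau=t})\leq E(\Phi_t1_{\tau=t})\leq\delta:=C\Big(\frac{s^2}{\rho(1-\epsilon)^2}\Big)^mq_\epsilon^{\,m-d+1}.
\end{equation}

\emph{Upper bound: renewal.} Define $\tilde\eta$ recursively. Let $\tilde\eta_k=\eta_k$ for $k<\tau$, and $\tilde\eta_k=0$ for $\tau\leq k\leq\tau+d-2$. For $k\geq\tau+d-1$, let $\tilde\eta_k=G_{\tau-1}\tilde\eta'_{k-\tau-d+2}$, where $\tilde\eta'$ is the same rule applied to the claims $X_{\tau+d-1},X_{\tau+d},\ldots$ The gap $G_{\tau-1}$ is known at time $\tau+d-1$, so $\tilde\eta$ is adapted. Each $\tilde\eta_k$ is square integrable, since it takes its value among finitely many multi-affine polynomials in the claims. By (\ref{safe}) and (\ref{pos}), $\tilde\eta\geq0$.

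Let $\tilde G$ be its gap and $D_n=\rho^nE(\tilde G_n^2)$. On $\tau>n$ we have $\tilde G_n=G_n$, and $E(G_n^2)\leq\rho^{-n}$ by (\ref{comp}). On $\tau=t\leq n$, $\tilde G_n$ is $G_{t-1}$ times an independent copy of $\tilde G_{l(t)}$, where $l(t)=\max(n-t-d+2,0)\leq n-t$. So (\ref{rare}) gives
\[
D_n\leq1+\delta\rho^{d-2}\sum_{t=1}^nD_{l(t)}.
\]
By induction $D_n\leq(1+\delta\rho^{d-2})^n$, and therefore $\Delta\leq\delta\rho^{d-2}$. Since $\varphi m\to\pi$,
\[
\limsup_{p\downarrow p_c}\varphi\log\Delta\leq\pi\log\frac{q_\epsilon r^2}{\rho(\kappa_c)(1-\epsilon)^2}.
\]
Letting $\epsilon\to0$, so that $q_\epsilon\to q$, completes the proof of (\ref{goal}).\\

\noindent\textbf{Proof of Theorem \ref{Th5}}
Starting from a known gap $g\geq0$, write $g/(\ell(1+\kappa))$ units at $\ell$ consecutive dates and nothing at the next $d-1$ dates. The new gap is then known. It equals $g\bar X/(1+\kappa)\geq0$, where $\bar X$ is the mean of the $\ell$ claims. Since $E(\bar X^2)=1+v/\ell$, repeating this cycle gives the lower bound.

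For the upper bound, let $\eta\geq0$ and $0<\epsilon<1$, and let $t\leq n$ be positive multiples of $d$. Both $\nu=\sum_{t-d<j\leq t}\eta_j$ and $G_{t-d}$ are $\mathcal F_t$-measurable. The event that $X_j\leq\epsilon$ for $t-d<j\leq t$ is independent of $\mathcal F_t$, and has probability $\alpha=P(X\leq\epsilon)^d>0$. On it, $-G_t\geq(1+\kappa-\epsilon)\nu-G_{t-d}$. Moreover $E(G_n\mid X_1,\ldots,X_t)\leq G_t$, because $\eta\geq0$. Hence
\[
\alpha E\big((1+\kappa-\epsilon)\nu-G_{t-d}\big)\leq E((G_t)_-)\leq\|G_n\|.
\]
With $g_t=E(G_t)+\|G_n\|/\alpha$, this says $(1+\kappa-\epsilon)E(\nu)\leq g_{t-d}$. Therefore
\[
g_t=g_{t-d}-\kappa E(\nu)\geq\frac{1-\epsilon}{1+\kappa-\epsilon}\,g_{t-d}.
\]
Now $g_0\geq1$ and $g_n\leq(1+1/\alpha)\|G_n\|$. Thus $\gamma^+\leq\frac2d\log\frac{1+\kappa-\epsilon}{1-\epsilon}$, and we let $\epsilon\to0$.

The choice $\ell=\lceil\sqrt d\,\rceil$ gives the limit of $d\gamma^+$. Finally, (\ref{rho}) reads $e^{d\gamma}(1-e^{-\gamma})=\lambda$. So $\gamma\to0$ and $d\gamma\,e^{d\gamma}\sim\lambda d$, which gives $d\gamma\sim\log d$.

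\begin{thebibliography}{99}
\bibitem{CGLL} X. Cui, J. Gao, X. Li and D. Li, \emph{Optimal multi-period mean-variance policy under no-shorting constraint}, European J. Oper. Res. \textbf{234} (2014), 459--468.
\bibitem{CLL} X. Cui, D. Li and X. Li, \emph{Mean-variance policy for discrete-time cone constrained markets: time consistency in efficiency and minimum-variance signed supermartingale measure}, arXiv:1403.0718.
\bibitem{CS} C. Czichowsky and M. Schweizer, \emph{Cone-constrained continuous-time Markowitz problems}, Ann. Appl. Probab. \textbf{23} (2013), 764--810.
\bibitem{Do} Y. Dolinsky, \emph{Long-horizon investment with delayed information in a mean-reverting market}, arXiv:2610.21447.
\bibitem{EZ} L. H. Erbe and B. G. Zhang, \emph{Oscillation of discrete analogues of delay equations}, Differential Integral Equations \textbf{2} (1989), 300--309.
\bibitem{Ho} W. Hoeffding, \emph{A class of statistics with asymptotically normal distribution}, Ann. Math. Statist. \textbf{19} (1948), 293--325.
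\bibitem{LM} W. Lefebvre and E. Miller, \emph{Linear-quadratic stochastic delayed control and deep learning resolution}, arXiv:2102.09851.
\bibitem{LN} D. Li and W.-L. Ng, \emph{Optimal dynamic portfolio selection: multiperiod mean-variance formulation}, Math. Finance \textbf{10} (2000), 387--406.
\bibitem{Li} I. M. Lifshitz, \emph{The energy spectrum of disordered systems}, Adv. Phys. \textbf{13} (1964), 483--536.
\bibitem{LSS} T. M. Liggett, R. H. Schonmann and A. M. Stacey, \emph{Domination by product measures}, Ann. Probab. \textbf{25} (1997), 71--95.
\bibitem{MT} P. Mathieu and C. Temmel, \emph{K-independent percolation on trees}, arXiv:1103.1291.
\bibitem{Me} E. Meissner, \emph{\"Uber positive Darstellungen von Polynomen}, Math. Ann. \textbf{70} (1911), 223--235.
\bibitem{NYZZ} Y.-H. Ni, K.-F. C. Yiu, H. Zhang and J.-F. Zhang, \emph{Delayed optimal control of stochastic LQ problem}, arXiv:1703.01927.
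\bibitem{Ra} R. Radner, \emph{Team decision problems}, Ann. Math. Statist. \textbf{33} (1962), 857--881.
\bibitem{Sch} M. Schweizer, \emph{Variance-optimal hedging in discrete time}, Math. Oper. Res. \textbf{20} (1995), 1--32.
\bibitem{SS} A. D. Scott and A. D. Sokal, \emph{The repulsive lattice gas, the independent-set polynomial, and the Lov\'asz local lemma}, J. Stat. Phys. \textbf{118} (2005), 1151--1261.
\bibitem{Sh} J. B. Shearer, \emph{On a problem of Spencer}, Combinatorica \textbf{5} (1985), 241--245.
\bibitem{T1} E. Taflin, \emph{Equity allocation and portfolio selection in insurance}, Insurance Math. Econom. \textbf{27} (2000), 65--81; arXiv:math/9907160.
\bibitem{T2} E. Taflin, \emph{Equity allocation and portfolio selection in insurance: a simplified portfolio model}, arXiv:math/9907142.
\bibitem{ZLXF} H. Zhang, L. Li, J. Xu and M. Fu, \emph{Linear quadratic regulation and stabilization of discrete-time systems with delay and multiplicative noise}, IEEE Trans. Automat. Control \textbf{60} (2015), 2599--2613.
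\end{thebibliography}
\end{document}
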